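# A SHORT PROOF OF ESTIMATION CONSISTENCY AND SUBSET SELECTION UNDER DERIVATIVE-INDUCED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* He, Lv and Wang (2020) bound the excess risk of a kernel support vector machine with a derivative penalty, and show that it retains every informative variable with probability tending to one. We give a short proof of both results. The risk bound rests on a monotonicity property: adding an observation to a fitting problem cannot decrease the fitted margin at that observation. This property replaces symmetrization and Rademacher contraction. If the ridge term is kept in the risk bound, subset selection follows from that bound, with no condition on approximation error or signal strength. The same deviation inequality also covers models whose dimension and signals change with the sample size. No operator estimates or variational convergence theory are needed, and the only concentration result quoted is the bounded differences inequality.

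*Key words and phrases:* Classification, monotonicity, Poissonization, reproducing kernel Hilbert space (RKHS), support vector machine (SVM), variable selection.

## 1. Introduction

In binary classification, a label $y\in\{-1,1\}$ is predicted from covariates $\mathbf x=(x^1,\ldots,x^p)^T$, many of which may be irrelevant. For a smooth classification function, the relevance of a covariate can be measured by the norm of the corresponding partial derivative. Penalizing these norms selects variables without a linear or additive model. Two guarantees are then of interest: the risk should approach its minimum, and no informative variable should be discarded.

In the literature, Rosasco et al. (2013) develop this penalty for least squares in a reproducing kernel Hilbert space (RKHS). They obtain selection from norm convergence to a suitably minimal risk minimizer. Gregorová, Kalousis and Marchand-Maillet (2018) consider structured versions of the penalty, and He, Ge and Feng (2019) examine the derivatives of an unstructured kernel estimator. The closest work is He, Lv and Wang (2020), hereafter HLW, who treat the support vector machine (SVM).

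Theorem 1 of HLW bounds the excess risk using the inequality of Bousquet (2002), symmetrization, contraction (Ledoux and Talagrand (1991)), and a kernel Rademacher bound (Bartlett and Mendelson (2002)). Symmetrization and contraction remain the standard route to such bounds; see Nakakita (2025) and Bandeira, Singer and Strohmer (2026). Theorem 2 of HLW establishes subset selection through three further lemmas. These use concentration of Hilbert–Schmidt operators and the Attouch–Wets estimates of Villa et al. (2012).

In this paper, we prove both theorems from one elementary deviation inequality. There are three simplifications. First, the expected deviation is bounded by comparing two maximizers that differ by one observation. This needs no ghost sample, random signs, or induction over coordinates, and it halves the leading constant in the usual expectation bound. Second, subset selection becomes a consequence of the risk bound, so the three further lemmas are unnecessary. Third, when the model changes with the sample size, the derivative norms are handled by the same inequality as the loss, because a square is a sum of two monotone functions.

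The paper proceeds as follows. Section 2 describes the estimator and the argument, Section 3 states the results, and Section 4 gives two examples concerning their hypotheses. Section 5 concludes, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Variable selection in an RKHS

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent draws from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^p$. As in HLW, let $K$ be a smooth kernel whose RKHS $\mathcal H_K$ satisfies
$$
f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_K,\qquad \partial_lf(\mathbf x)=\langle f,\partial_lK_{\mathbf x}\rangle_K .
$$
The space is separable because $K$ is continuous. Write $\|\cdot\|_{\rho_{\mathbf x}}$ and $\|\cdot\|_n$ for the population and empirical $L^2$-norms, and set
$$
\mathcal E(f)=E(1-yf(\mathbf x))_+,\qquad \mathcal E_n(f)=\frac1n\sum_{i=1}^n(1-y_if(\mathbf x_i))_+ .
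$$
Following Section 3 of HLW, we assume that $\mathcal E$ attains its minimum on $\mathcal H_K$, and let $f^*$ be the unique minimizer of least norm. The informative set is $\mathcal A^*=\{l:\|\partial_lf^*\|_{\rho_{\mathbf x}}>0\}$.

### 2.2. Regularized formulation

Fix $\lambda_0>0$ and $\lambda_1\ge0$, and let $\pi_l\ge0$ be weights, which may depend on the sample. The estimator $\widehat f$ and its population counterpart $\widetilde f$ minimize, respectively,
$$
\begin{aligned}
J_n(f)&=\mathcal E_n(f)+\lambda_0\|f\|_K^2+\lambda_1\sum_{l=1}^p\pi_l\|\partial_lf\|_n,\\
J(f)&=\mathcal E(f)+\lambda_0\|f\|_K^2+\lambda_1\sum_{l=1}^p\pi_l\|\partial_lf\|_{\rho_{\mathbf x}}
\end{aligned}
$$
over $\mathcal H_K$. Both objectives are continuous and strongly convex, and equal one at zero. Hence, their minimizers exist, are unique, and satisfy
$$
\max\{\|\widehat f\|_K,\|\widetilde f\|_K\}\le\lambda_0^{-1/2}. \tag{2.1}
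$$
The selected set is $\widehat{\mathcal A}=\{l:\|\partial_l\widehat f\|_n>0\}$.

### 2.3. Proposed argument

Consider a function that maximizes a fixed multiple of the population loss minus the total sample loss. When an observation is added, the loss at that observation cannot increase. For a strictly decreasing loss $\phi$, its margin therefore cannot decrease. If $\phi$ is 1-Lipschitz, then $\phi(u)+u$ is nondecreasing, so the loss falls by no more than the margin rises. Averaging over a Poisson sample size bounds the deviation of the loss by that of the margin, which is linear in $f$.

We are not aware of an earlier use of this argument in place of symmetrization and contraction, but its ingredients are classical. Comparing problems that differ by one observation is familiar from stability analysis (Bousquet and Elisseeff (2002)). The Poisson averaging is an instance of the Mecke formula (Last and Penrose (2017, Chap. 4)), and Poissonization of empirical processes is treated by van der Vaart and Wellner (1996, Sec. 3.5). We prove what we need directly.

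The comparison $J_n(\widehat f)\le J_n(f^*)$ is also the starting point of HLW. The compactness step that leads from the risk bound to norm convergence is the usual one for Tikhonov regularization (Engl, Hanke and Neubauer (1996, Chap. 10)).

## 3. Statistical Properties

This section states the estimation and selection results. Assumptions 1–3 are those of HLW.

**Assumption 1.** *For all $\mathbf x\in\mathcal X$ and all $l$, $\|K_{\mathbf x}\|_K\le\kappa_1$ and $\|\partial_lK_{\mathbf x}\|_K\le\kappa_2$.*

By the Cauchy–Schwarz inequality, Assumption 1 gives
$$
\max\{\|\partial_lf\|_n,\|\partial_lf\|_{\rho_{\mathbf x}}\}\le\kappa_2\|f\|_K. \tag{3.1}
$$
Let $\mathcal F_M=\{f:\|f-f^*\|_K\le M\}$, and put
$$
\epsilon_n(\delta)=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}+\frac1n .
$$

**Theorem 1.** *Let Assumption 1 hold, and fix $M>0$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, $\widehat f\in\mathcal F_M$ implies*
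$$
\begin{aligned}
&\mathcal E(\widehat f)-\mathcal E(f^*)+\lambda_0\big(\|\widehat f\|_K^2-\|f^*\|_K^2\big)\\
&\qquad\le\kappa_1M\epsilon_n(\delta)+\lambda_1\kappa_2\min\{M,\|f^*\|_K\}\sum_{l\in\mathcal A^*}\pi_l .
\end{aligned}\tag{3.2}
$$
*If $t=\log(1/\delta)\ge1/2$, it also implies*
$$
\mathcal E(\widehat f)-\mathcal E(f^*)\le2\sqrt2\,\kappa_1M\sqrt{\frac tn}+\frac{2\kappa_1Mt}{n}+2\lambda_0M\|f^*\|_K+\lambda_1\kappa_2M\sum_{l\in\mathcal A^*}\pi_l . \tag{3.3}
$$

Theorem 1 of HLW follows, because its bound
$$
2\sqrt2\big((M+\|f^*\|_K)\sqrt{\kappa_1}+\kappa_1M\big)\sqrt{\frac tn}+\frac{69\kappa_1Mt}{2n}+2\lambda_0M\|f^*\|_K+2\lambda_1\kappa_2M\sum_{l\in\mathcal A^*}\pi_l \tag{3.4}
$$
dominates (3.3) term by term. HLW state their theorem for "some" $\delta\in(0,1)$. We obtain it for every $\delta\le e^{-1/2}\approx0.61$, and Example 1 shows that it cannot hold for all $\delta$.

For subset selection, HLW take
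$$
\lambda_0=n^{-1/8},\qquad\lambda_1=n^{-1/4}, \tag{3.5}
$$
and impose two more assumptions, in which all constants are positive and $\delta_n\in(0,1)$.

**Assumption 2.** *We have $\|\widetilde f-f^*\|_K=C_1\max\{\lambda_0,\lambda_1\}^{\theta_1}$, $C_2\le\max_{l\in\mathcal A^*}\pi_l\le C_3$, and $\min_{l\notin\mathcal A^*}\pi_l=C_4n^{\theta_2}$.*

**Assumption 3.** *For some $\xi>1/2$, $\min_{l\in\mathcal A^*}\|\partial_lf^*\|_{\rho_{\mathbf x}}>C_5r_nt_n^{\xi}$, where*
$$
r_n=\max\{p^{1/2}n^{-3/32+\theta_2/2},\,n^{-\theta_1/8}\},\qquad t_n=\log(6p/\delta_n).
$$

Their Theorem 2 asserts that $P(\mathcal A^*\subset\widehat{\mathcal A})\to1$ under (3.5) and Assumptions 1–3. For sampling from a fixed distribution, much less is needed.

**Theorem 2.** *Let $\rho$ and $K$ be fixed, and let Assumption 1 hold. Suppose that $\lambda_0\to0$, $n\lambda_0^3\to\infty$, and $(\lambda_1/\lambda_0)\sum_{l\in\mathcal A^*}\pi_l\to0$ in probability. Then $\|\widehat f-f^*\|_K\to0$ in probability, and*
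$$
P(\mathcal A^*\subset\widehat{\mathcal A})\to1 .
$$

Under (3.5) and Assumption 2, we have $n\lambda_0^3=n^{5/8}$ and $(\lambda_1/\lambda_0)\sum_{l\in\mathcal A^*}\pi_l\le C_3|\mathcal A^*|n^{-1/8}$. Thus, Theorem 2 gives the selection theorem of HLW. Of Assumptions 2 and 3, it uses only the upper bound on the informative weights.

Assumption 3 can also be read as allowing $p$ to grow and the signals to shrink with $n$. The next result covers this reading.

**Theorem 3.** *Under Assumption 1 and (3.5), put $\Pi=\sum_{l=1}^p\pi_l$. With probability at least $1-\delta_n$,*
$$
\max_{l}\big|\|\partial_l\widehat f\|_n-\|\partial_lf^*\|_{\rho_{\mathbf x}}\big|\le C(1+\Pi)^{1/2}n^{-5/32}t_n^{1/4}+\kappa_2\|\widetilde f-f^*\|_K, \tag{3.6}
$$
*where $C$ depends only on $\kappa_1$ and $\kappa_2$. In particular, let $p$, $\rho$, and $K$ vary with $n$, and let Assumptions 1–3 hold with fixed constants. If $\Pi=O(pn^{\theta_2})$ and $\delta_n\to0$, then $P(\mathcal A^*\subset\widehat{\mathcal A})\ge1-\delta_n$ for all large $n$.*

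Both conditions in the last sentence are implicit in HLW. The first is used when $\Pi$ is replaced by $pn^{\theta_2}$ in their Lemma 1, and Example 2 shows that it cannot simply be omitted. The second turns their probability bound $1-\delta_n$ into a limit.

## 4. Examples

The following examples explain the two qualifications in Section 3, and are not used in the proofs. In both, $\mathcal X=[0,1]^3$, and $\mathbf e_j$ denotes a coordinate vector.

*Example 1 (range of $\delta$).* Take the linear kernel, $y=1$, and $\mathbf x$ uniform on $\{\mathbf e_1,\mathbf e_2\}$, so that $f^*(\mathbf x)=x^1+x^2$. Let $n=1$, $\pi_l=1$, and $\lambda_0=\lambda_1\le1/3$. Observing $\mathbf e_j$ gives $\widehat f(\mathbf x)=x^j$. Hence, $\widehat f\in\mathcal F_1$ and the excess risk is always $1/2$. However, (3.4) tends to zero as $\delta\to1$ and $\lambda_0\to0$.

*Example 2 (weights in a changing model).* Let $\mathcal H_K$ consist of the functions $a+bx^1+(2a+b)x^1x^3$, with squared norm $a^2+b^2$. Let $(\mathbf x,y)$ equal $(\mathbf e_1,-1)$ with probability $n^{-2}$, and $(\mathbf 0,1)$ otherwise. Then $f^*$ has $(a,b)=(1,-2)$, so $\mathcal A^*=\{1\}$ and $\|\partial_1f^*\|_{\rho_{\mathbf x}}=2$. With (3.5) and $(\pi_1,\pi_2,\pi_3)=(1,n^{1/8},nw)$,
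$$
J=(1-n^{-2})(1-a)_++n^{-2}(1+a+b)_++\lambda_0(a^2+b^2)+\lambda_1(|b|+w|2a+b|).
$$
Let $n$ be large. At $w=1/2$, the minimizer has $b=0$, because $n^{-2}<\lambda_1/2$. As $w\to\infty$, it tends to the minimizer on the line $2a+b=0$, which is $f^*$. By continuity, some $w>1/2$ gives $\|\widetilde f-f^*\|_K=\lambda_0$.

Assumptions 1–3 then hold with $\theta_1=1$, $\theta_2=1/8$, and $\delta_n=1/n$. Yet, with probability at least $1-1/n$, every observation is at the origin. In that case, $\widehat f$ has $b=0$ and $\widehat{\mathcal A}$ is empty.

## 5. Conclusion

The estimation and subset selection guarantees for the derivative-penalized SVM follow from one deviation inequality for monotone losses. For a fixed distribution, the risk bound already contains the selection result once the ridge term is retained. As in HLW, the result concerns the retention of informative variables. We do not address the exclusion of noninformative ones.

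## A. Appendix

### A.1. Technical proofs

All three theorems use the following proposition, which is proved in Appendix A.2.

**Proposition 1.** *Let $V_1,V_2,\ldots$ be independent vectors with common law $Q$ in a separable Hilbert space, with $\|V_i\|\le\kappa$. Let $Q_n$ be the empirical measure of the first $n$. Let $\phi:\mathbb R\to\mathbb R$ be monotone and $L$-Lipschitz, and write $\ell_f(v)=\phi(\langle f,v\rangle)$. For fixed $f_0$, $M>0$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{\|f-f_0\|\le M}(Q-Q_n)(\ell_f-\ell_{f_0})\le L\kappa M\epsilon_n(\delta). \tag{A.1}
$$

**Proof of Theorem 1.** The inequality $J_n(\widehat f)\le J_n(f^*)$ shows that the left side of (3.2) is at most
$$
\big[(\mathcal E-\mathcal E_n)(\widehat f)-(\mathcal E-\mathcal E_n)(f^*)\big]+\lambda_1\sum_{l=1}^p\pi_l\big(\|\partial_lf^*\|_n-\|\partial_l\widehat f\|_n\big).
$$
Apply Proposition 1 with $V_i=y_iK_{\mathbf x_i}$, $\phi(u)=(1-u)_+$, and $f_0=f^*$. For $\widehat f\in\mathcal F_M$, it bounds the bracket by $\kappa_1M\epsilon_n(\delta)$. The terms with $l\notin\mathcal A^*$ are nonpositive almost surely. By (3.1), each remaining difference of norms is at most $\kappa_2\min\{M,\|f^*\|_K\}$. This proves (3.2).

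For (3.3), use $\|f^*\|_K^2-\|\widehat f\|_K^2\le2\langle f^*-\widehat f,f^*\rangle_K\le2M\|f^*\|_K$, and note that $\epsilon_n(\delta)\le2\sqrt{2t/n}+2t/n$ when $2t\ge1$. ∎

**Proof of Theorem 2.** Take $M=\lambda_0^{-1/2}+\|f^*\|_K$, so that $\widehat f\in\mathcal F_M$ by (2.1). For each fixed $\delta$, the right side $b_n$ of (3.2) is $o_p(\lambda_0)$. Because $\mathcal E(\widehat f)\ge\mathcal E(f^*)$, inequality (3.2) yields
$$
\|\widehat f\|_K^2\le\|f^*\|_K^2+b_n/\lambda_0,\qquad \mathcal E(\widehat f)\le\mathcal E(f^*)+b_n+\lambda_0\|f^*\|_K^2 .
$$
Since $\delta$ is arbitrary, $P(\widehat f\in\mathcal S_\tau)\to1$ for every $\tau>0$, where
$$
\mathcal S_\tau=\{f:\|f\|_K^2\le\|f^*\|_K^2+\tau,\ \mathcal E(f)\le\mathcal E(f^*)+\tau\}.
$$
These nested sets are bounded, closed, and convex, and hence weakly compact. Their intersection is $\{f^*\}$, by the definition of $f^*$. Therefore, any sequence $f_k\in\mathcal S_{1/k}$ converges weakly to $f^*$, and
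$$
\|f_k-f^*\|_K^2\le1/k+2\langle f^*-f_k,f^*\rangle_K\to0 .
$$
It follows that $\sup_{f\in\mathcal S_\tau}\|f-f^*\|_K\to0$ as $\tau\to0$, so $\|\widehat f-f^*\|_K\to0$ in probability. For each of the finitely many $l\in\mathcal A^*$, (3.1) and the law of large numbers now give
$$
\|\partial_l\widehat f\|_n\ge\|\partial_lf^*\|_n-\kappa_2\|\widehat f-f^*\|_K\ \longrightarrow\ \|\partial_lf^*\|_{\rho_{\mathbf x}}>0
$$
in probability. ∎

**Proof of Theorem 3.** Put $R=\lambda_0^{-1/2}=n^{1/16}$ and $\epsilon=\epsilon_n(\delta_n/(6p))\le4\sqrt{t_n/n}$. The function $q(u)=(\min\{u_+,\kappa_2R\})^2$ is monotone and $2\kappa_2R$-Lipschitz, and $u^2=q(u)+q(-u)$ for $|u|\le\kappa_2R$.

Apply Proposition 1, with $f_0=0$ and $M=R$, to $\pm(1-u)_+$ with $V_i=y_iK_{\mathbf x_i}$, and to the four functions $\pm q(\pm u)$ with $V_i=\partial_lK_{\mathbf x_i}$. There are $4p+2\le6p$ applications. Using $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, we find that, with probability at least $1-\delta_n$,
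$$
|\mathcal E(f)-\mathcal E_n(f)|\le\kappa_1R\epsilon,\qquad\big|\|\partial_lf\|_n-\|\partial_lf\|_{\rho_{\mathbf x}}\big|\le2\kappa_2R\sqrt\epsilon \tag{A.2}
$$
for all $l$ and all $\|f\|_K\le R$. Strong convexity of $J$, the inequality $J_n(\widehat f)\le J_n(\widetilde f)$, and (2.1) give
$$
\lambda_0\|\widehat f-\widetilde f\|_K^2\le J(\widehat f)-J(\widetilde f)\le2\sup_{\|f\|_K\le R}|J(f)-J_n(f)|\le2R\big(\kappa_1\epsilon+2\lambda_1\kappa_2\Pi\sqrt\epsilon\big).
$$
Thus, $\|\widehat f-\widetilde f\|_K^2\le8(\kappa_1+\kappa_2\Pi)n^{-5/16}t_n^{1/2}$. By (A.2) and (3.1), the left side of (3.6) is at most
$$
4\kappa_2n^{-3/16}t_n^{1/4}+\kappa_2\|\widehat f-\widetilde f\|_K+\kappa_2\|\widetilde f-f^*\|_K,
$$
which proves (3.6).

Under the remaining hypotheses, the right side of (3.6) is $O(r_nt_n^{1/4})$, and $t_n\to\infty$. It is therefore eventually smaller than $C_5r_nt_n^\xi$. Assumption 3 then forces $\|\partial_l\widehat f\|_n>0$ for all $l\in\mathcal A^*$. ∎

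### A.2. Concentration inequalities

We quote the bounded differences inequality of McDiarmid (1989).

**Lemma 1.** *Let $Z$ be a measurable function of $n$ independent variables that changes by at most $c$ when any one variable is replaced. Then $Z\le EZ+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.*

**Proof of Proposition 1.** By scaling, take $L=1$. Since $|\ell_f-\ell_{f_0}|\le\kappa M$, Lemma 1 applies to the supremum in (A.1) with $c=2\kappa M/n$. Because $E(Q-Q_n)\ell_{f_0}=0$, it remains to show that
$$
E\max_{f\in B}(Q-Q_n)\ell_f\le\kappa M(n^{-1/2}+n^{-1}) \tag{A.3}
$$
for every finite subset $B$ of the ball. Separability and monotone convergence then extend (A.3) to the whole ball.

We may assume that $\phi$ is nonincreasing, after replacing $(\phi(u),V_i)$ by $(\phi(-u),-V_i)$ if necessary. We may further assume that it is strictly decreasing, by using $(1-\tau)\phi(u)-\tau u$ and letting $\tau\downarrow0$.

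*Step 1: Adding one observation.* For $m\ge0$, let $h_m$ maximize
$$
G_m(f)=nQ\ell_f-\sum_{i=1}^m\ell_f(V_i)
$$
over $B$, with ties broken by a fixed ordering. Adding the inequalities $G_m(h_m)\ge G_m(h_{m+1})$ and $G_{m+1}(h_{m+1})\ge G_{m+1}(h_m)$ gives $\ell_{h_{m+1}}(V_{m+1})\le\ell_{h_m}(V_{m+1})$. Hence,
$$
\langle h_{m+1},V_{m+1}\rangle\ge\langle h_m,V_{m+1}\rangle .
$$
Put $\psi_f(v)=\ell_f(v)+\langle f,v\rangle$, which is a nondecreasing function of $\langle f,v\rangle$. The maximizer $h_{m+1}$ is symmetric in $V_1,\ldots,V_{m+1}$, and $h_m$ is independent of $V_{m+1}$. Therefore,
$$
E\sum_{i=1}^{m+1}\psi_{h_{m+1}}(V_i)=(m+1)E\psi_{h_{m+1}}(V_{m+1})\ge(m+1)E\,Q\psi_{h_m}. \tag{A.4}
$$

*Step 2: Averaging over the sample size.* Let $N$ be Poisson with mean $n$, independent of the $V_i$. Multiply (A.4) by $P(N=m+1)$ and sum over $m\ge0$. Since $(m+1)P(N=m+1)=nP(N=m)$, this gives
$$
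E\sum_{i=1}^N\psi_{h_N}(V_i)\ge nE\,Q\psi_{h_N}.
$$
Let $S=\sum_{i=1}^NV_i-nEV_1$, so that $ES=0$ and $E\|S\|^2=nE\|V_1\|^2\le n\kappa^2$. Because $G_N(f)=nQ\psi_f-\sum_{i=1}^N\psi_f(V_i)+\langle f,S\rangle$, we obtain
$$
E\max_{f\in B}G_N(f)\le E\langle h_N,S\rangle=E\langle h_N-f_0,S\rangle\le\kappa M\sqrt n. \tag{A.5}
$$

*Step 3: Returning to $n$ observations.* Given $Q_n$, the conditional mean of $\ell_f(V_i)$ is $Q_n\ell_f$ for $i\le n$, and $Q\ell_f$ for $i>n$. Thus,
$$
E[G_N(f)\mid Q_n]=a_n(Q-Q_n)\ell_f,\qquad a_n=E\min\{N,n\}=n-\tfrac12E|N-n|\ge n-\tfrac12\sqrt n .
$$
By Jensen's inequality and (A.5), the left side of (A.3) is at most
$$
\frac{\kappa M\sqrt n}{a_n}\le\frac{\kappa M}{\sqrt n-1/2}\le\kappa M(n^{-1/2}+n^{-1}).
$$
This proves (A.3). ∎

## References

Bandeira, A. S., Singer, A. and Strohmer, T. (2026). *Mathematics of Data Science.* arXiv:2607.11938.

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research* **3**, 463–482.

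Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathematique* **334**, 495–500.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* **2**, 499–526.

Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems.* Kluwer, Dordrecht.

Gregorová, M., Kalousis, A. and Marchand-Maillet, S. (2018). Structured nonlinear variable selection. arXiv:1805.06258.

He, X., Ge, Y. and Feng, X. (2019). Structure learning via unstructured kernel-based M-regression. arXiv:1901.00615.

He, X., Lv, S. and Wang, J. (2020). Variable selection for classification with derivative-induced regularization. *Statistica Sinica* **30**, 2075–2103.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

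McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, 148–188. Cambridge University Press.

Nakakita, S. (2025). Improved generalization bounds for binary linear classification via isoperimetry. arXiv:2505.16713.

Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research* **14**, 1665–1714.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Villa, S., Rosasco, L., Mosci, S. and Verri, A. (2012). Consistency of learning algorithms using Attouch–Wets convergence. *Optimization* **61**, 287–305.
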